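\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\algtext*{EndWhile}\algtext*{EndFor}\algtext*{EndIf}
\setlist{leftmargin=*,topsep=3pt,itemsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\charge}{\mathrm{charge}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\allowdisplaybreaks

\title{Lower Bounds for Simultaneously Approximating All Norms\\ in Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

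\begin{document}
\maketitle

\begin{abstract}
Every instance of correlation clustering on a complete unweighted graph has one clustering that approximates all monotone symmetric norms of the disagreement vector within a constant factor. Cao, Li, and Ye~\cite{CLY25} proved this with the constant $63.3$. We study how small the constant can be.

We construct instances in which no clustering is simultaneously a $2.43$-approximation. Three norms are enough for this: the $\ell_\infty$-norm together with two top-$k$ norms, or together with two $\ell_p$-norms. The bound is unconditional and holds in every model of computation.

For the $\ell_\infty$-norm together with one top-$k$ norm, we determine the optimal worst-case trade-off. For every $\lambda\ge 1+\sqrt2$, some clustering is a $\lambda$-approximation for the top-$k$ norm and has $\ell_\infty$-cost at most $2+1/\lambda$ times the optimum, rounded up to an integer. The factor $2+1/\lambda$ is best possible. Up to this rounding, the optimal constant for such a pair of norms is therefore exactly $1+\sqrt2$, and a third norm makes it strictly larger.
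\end{abstract}

\tableofcontents

\section{Introduction}
In the correlation clustering problem of Bansal, Blum, and Chawla~\cite{BBC04}, every pair of vertices in an $n$-element set $V$ is either a $+$edge or a $-$edge. We describe an instance by the graph $G=(V,E)$ of its $+$edges. A clustering $\calA$ is a partition of $V$. Its disagreements are the $+$edges that it cuts and the $-$edges that it does not cut. The \emph{disagreement vector} $\cost_\calA$ records the number of disagreements at each vertex.

The classical objective is the $\ell_1$-norm of this vector. Puleo and Milenkovic~\cite{PM16} proposed the other $\ell_p$-norms, which give more weight to the vertices that are served worst. After the work of Charikar, Gupta, and Schwartz~\cite{CGS17}, Kalhan, Makarychev, and Zhou~\cite{KMZ19} obtained a $5$-approximation for each fixed $p$. For the $\ell_\infty$-norm, also called the min-max objective, the ratio was lowered to $4$ by Heidrich, Irmai, and Andres~\cite{HIA24} and to $3+\epsilon$ by Cao, Roche, and Su~\cite{CRS25}. Chatziafratis, Gupta, and Lee~\cite{CGL20} showed that ratios below $4/3$ are NP-hard for this norm.

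Davies, Moseley, and Newman~\cite{DMN24} discovered that the norm need not be fixed in advance: a single clustering is an $O(1)$-approximation for all $\ell_p$-norms. Cao, Li, and Ye~\cite{CLY25} brought the constant down from $6348$ to $63.3$, extended the guarantee to all monotone symmetric norms, and gave massively parallel implementations.

These constants contain two kinds of loss. One comes from the need for an efficient algorithm. The other comes from the conflict between the norms, and it remains when computation is free. This paper is about the second kind. The star, which illustrates the conflict in~\cite{DMN24}, shows that it is at least $2-o(1)$: the $\ell_\infty$-optimum puts half of the leaves with the center, whereas an $O(1)$-approximation for $\ell_1$ can put only $O(\sqrt n)$ there. We are not aware of a larger lower bound in the literature. The lower bounds of~\cite{DMN25} are for online algorithms, which do not see the whole input.

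The closest earlier work concerns a different problem. Han, Jerrett, and Anshelevich~\cite{HJA23} place one facility in a metric space and evaluate it by two top-$k$ norms of the client distances. They prove a trade-off of the form $(\lambda,2+1/\lambda)$ and the tight simultaneous ratio $1+\sqrt2$. We find the same curve in correlation clustering. Their tight instances offer only two locations for the facility, whereas a lower bound for clustering has to exclude every partition of $V$.

\subsection{Our results}
The top-$k$ norm of a nonnegative vector is the sum of its $k$ largest entries. We write $\cost^k_\calA$ for the top-$k$ norm of $\cost_\calA$, and $\opt^k$ for its minimum over all clusterings. In particular, $\opt^1$ is the $\ell_\infty$-optimum and $\opt^n$ is the $\ell_1$-optimum.

\begin{definition}
A clustering $\calA$ is an \emph{$\alpha$-approximation} for a norm $f$ if $f(\cost_\calA)\le\alpha f(\cost_\calC)$ for every clustering $\calC$. It is a \emph{simultaneous $\alpha$-approximation} for a family of norms if it is an $\alpha$-approximation for each of them.
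\end{definition}

Our first result limits every improvement of the constants in \cite{DMN24} and \cite{CLY25}, whatever its running time or number of rounds.

\begin{theorem}\label{thm:three}
There are instances, with $\opt^1$ arbitrarily large, that have both of the following properties for suitable integers $k_1,k_2,p_1,p_2$.
\begin{enumerate}
\item No clustering is a simultaneous $2.43$-approximation for $\ell_\infty$, top-$k_1$ and top-$k_2$.
\item No clustering is a simultaneous $2.43$-approximation for $\ell_\infty$, $\ell_{p_1}$ and $\ell_{p_2}$.
\end{enumerate}
\end{theorem}

Next we consider the $\ell_\infty$-norm together with a single top-$k$ norm. Here our bounds match.

\begin{theorem}\label{thm:two-lower}
For every $\lambda\ge1$ and $\epsilon>0$, there are instances with $\opt^1$ arbitrarily large and an integer $k$ such that every $\lambda$-approximation $\calA$ for the top-$k$ norm has
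$\cost^1_\calA\ge(2+1/\lambda-\epsilon)\,\opt^1$.
The same holds with a suitable finite $\ell_p$-norm in place of the top-$k$ norm.
\end{theorem}

\begin{theorem}\label{thm:two-upper}
Let $\lambda\ge1+\sqrt2$. For every instance and every $k\in[n]$, there is a clustering $\calA$ with
\[
\cost^k_\calA\le\lambda\cdot\opt^k
\qquad\text{and}\qquad
\cost^1_\calA\le\big\lceil(2+1/\lambda)\,\opt^1\big\rceil .
\]
\end{theorem}

The two ratios coincide at $\lambda=1+\sqrt2=2.414\ldots$, so this is the optimal constant for such pairs of norms as $\opt^1\to\infty$. Theorem~\ref{thm:three} shows that it is not the optimal constant for all norms. We do not determine the latter.

Theorem~\ref{thm:two-upper} is an existence statement. Its proof is a polynomial-time procedure that merges two given clusterings, and we apply it to the two optima. Applying it to the clustering of~\cite{CLY25} instead gives the order of the trade-off when all norms must be approximated.

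\begin{coro}\label{coro:all}
Let $\alpha\ge370$. Every instance has a simultaneous $\alpha$-approximation for all monotone symmetric norms whose $\ell_\infty$-cost is at most $\lceil(2+153/\alpha)\,\opt^1\rceil$. This becomes false if $153$ is replaced by any number smaller than $1$.
\end{coro}

Finally, the algorithm of~\cite{CLY25} rounds a fractional clustering whose top-$k$ cost is at most $12.66\cdot\opt^k$ for every $k$. Proposition~\ref{prop:fractional} records that this constant cannot be brought below $2$.

\subsection{Overview of Techniques}
\paragraph{The Lower Bound for Two Norms}
We join two large cliques by a random bipartite graph and add a \emph{hub} vertex adjacent to both. The hub is served well only if its cluster contains many vertices of each clique. It is a single vertex, so the $\ell_\infty$-norm notices it and a top-$k$ norm with large $k$ does not. The top-$k$ norm prefers the cliques apart. No compromise helps: in any cluster that meets both cliques, the vertices on the smaller side pay at least as much as they would in a complete merge.

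\paragraph{Going Beyond $1+\sqrt2$}
To increase the ratio at the hub we must make the merge cheaper, and then the top-$k$ norm no longer forbids it. We therefore let the hub have its way and make the consequences expensive. The cliques are arranged in a long ring, and one half of each clique is linked to one half of the next. Serving the hub breaks a clique. The half left behind can keep its cost down only by taking most of a half of the next clique, and this repeats around the ring. Far from the hub the links are slightly sparser, so the same rearrangement has a slightly larger ratio there. A third norm, which averages over the ring, detects it.

\paragraph{The Matching Upper Bound}
We start from a clustering $\calP$ that is good for the top-$k$ norm and use a min-max clustering $\calC$ as a guide. Each cluster of $\calC$ gets an \emph{anchor} in the current clustering. We first move just enough vertices to bring each anchor close to its cluster. Then we repeatedly send a vertex of excessive cost to its anchor. A triangle inequality, as in~\cite{HJA23}, shows that $\calP$ is expensive wherever the first step has work to do. The new difficulty is that a move creates disagreements at other vertices, which can set off a long cascade. We control it with a potential function in which the disagreements that force a vertex to move also pay for the move.

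\paragraph{Organization}
Section~\ref{sec:prelim} sets up notation and the tools common to both lower bounds. Theorems~\ref{thm:two-lower} and~\ref{thm:three} are proved in Sections~\ref{sec:two} and~\ref{sec:three}. Section~\ref{sec:upper}, which does not depend on those two sections, proves Theorem~\ref{thm:two-upper}, and then deduces Corollary~\ref{coro:all}. A routine random graph argument is deferred to Appendix~\ref{app:realize}.

\section{Preliminaries}\label{sec:prelim}
Let $N(v)$ be the neighborhood of $v$ in $G$, including $v$ itself. We write $A(v)$, $C(v)$ and $P(v)$ for the cluster of $v$ in $\calA$, $\calC$ and $\calP$. Thus $\cost_\calA(v)=|N(v)\Delta A(v)|$, where $\Delta$ denotes symmetric difference. Let $x_+=\max\{x,0\}$. We use the standard identity \cite{OT03,CS19}
\begin{equation}\label{eq:topk}
\cost^k_\calA=\min_{t\ge0}\Big(kt+\sum_{v\in V}(\cost_\calA(v)-t)_+\Big),
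\end{equation}
in which the minimum is attained at the $k$-th largest entry of $\cost_\calA$. The following result is needed only for Corollary~\ref{coro:all}.

\begin{theorem}[\cite{CLY25}; the second part builds on \cite{CS19}]\label{thm:CLY}
Every instance has a clustering $\calP$ with $\cost^k_\calP\le63.3\cdot\opt^k$ for all $k\in[n]$. A simultaneous $\alpha$-approximation for all top-$k$ norms is also one for all monotone symmetric norms.
\end{theorem}

\paragraph{Templates}
A \emph{template} consists of finitely many \emph{blocks} with positive rational weights, and a \emph{density} in $[0,1]$ for each pair of blocks. The density inside a block is $1$. Each of our templates has four distinguished blocks: $Z$ and $Z'$ of weight $1$, $X$ of some weight $\tau\le2$, and $H$ of weight $4$. The density between $X$ and $H$ is $1$, and both have density $0$ to all other blocks.

Let $b$ be a large integer whose product with each weight is an integer. A block of weight $w$ becomes a set of $wb$ vertices, and we add one more vertex $z$, the \emph{hub}. The \emph{mass} of a vertex set $S$ is $\mu(S)=|S\setminus\{z\}|/b$. Let $\pi_{uv}$ be the density between the blocks of $u$ and $v$. In a clustering $\calA$, the \emph{nominal cost} of a vertex $v\ne z$ is
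\[
h(v)=\frac1b\Big(\sum_{u\notin A(v),\,u\ne z}\pi_{uv}+\sum_{u\in A(v),\,u\ne z}(1-\pi_{uv})\Big).
\]
A \emph{block clustering} is one that splits no block. In the lower bounds, $o(\cdot)$ and $O(\cdot)$ refer to $b\to\infty$ with all other parameters fixed, and are uniform over clusterings.

\begin{lemma}\label{lem:realize}
For every template there are graphs $G_b$ on these vertex sets with $N(z)=\{z\}\cup Z\cup Z'\cup X$ and the following properties.
\begin{enumerate}
\item In a block clustering $\calA$, every $v\neq z$ has $\cost_\calA(v)=(h(v)\pm o(1))b$.
\item In an arbitrary clustering, the same estimate holds for all but $o(b)$ vertices.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:realize}. Now fix parameters $0<h_0\le2$ and $0<\eta<1$. A vertex $v\ne z$ is \emph{cheap} if $h(v)<h_0$, and \emph{expensive} otherwise. A clustering is \emph{tame} if its expensive vertices have mass at most $\eta$. In a tame clustering, every set of mass greater than $\eta$ contains a cheap vertex. One norm is enough to enforce tameness.

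\begin{lemma}\label{lem:tame}
Suppose that all nominal costs in some block clustering $\calP$ are at most $\sigma$, and that $\lambda\sigma<h_0$. Let $k=\lfloor\eta b/2\rfloor$, and let $p$ be a sufficiently large constant. For large $b$, every clustering of $G_b$ that is a $\lambda$-approximation for the top-$k$ norm, or for the $\ell_p$-norm, is tame.
\end{lemma}
\begin{proof}
Let $W$ be the total weight of the blocks. The hub has cost $O(b)$ in $\calP$, and every other vertex has cost at most $(\sigma+o(1))b$. So
\[
\cost^k_\calP\le(\sigma+o(1))kb,\qquad \|\cost_\calP\|_p^p\le(W\sigma^p+o(1))b^{p+1}.
\]
If $\calA$ is not tame, then at least $(\eta-o(1))b$ vertices have cost at least $(h_0-o(1))b$. So
\[
\cost^k_\calA\ge(h_0-o(1))kb,\qquad \|\cost_\calA\|_p^p\ge(\eta h_0^p-o(1))b^{p+1}.
\]
It remains to choose $p$ with $(\eta/W)^{1/p}h_0>\lambda\sigma$.
\end{proof}

The blocks $X$ and $H$ serve to give the hub $\tau b$ disagreements that it cannot avoid.

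\begin{lemma}\label{lem:hub}
Let $\calA$ be tame, let $S=A(z)$, and let $Y$ be the union of all blocks other than $Z,Z',X,H$. Then
\[
\cost_\calA(z)/b\ \ge\ 2+\tau-\eta-\mu(S\cap(Z\cup Z'))+\mu(S\cap Y).
\]
\end{lemma}
\begin{proof}
Counting $N(z)\Delta S$ gives
\[
\cost_\calA(z)/b=2+\tau-\mu(S\cap(Z\cup Z'))+\mu(S\cap Y)-\mu(S\cap X)+\mu(S\cap H).
\]
If $\mu(S\cap X)\le\eta$, we are done. Otherwise $S\cap X$ contains a cheap vertex. Its nominal cost is at least $4-\mu(S\cap H)$, so $\mu(S\cap H)>4-h_0\ge2\ge\mu(S\cap X)$.
\end{proof}

\section{A Lower Bound for Two Norms}\label{sec:two}
In this section we prove Theorem~\ref{thm:two-lower}. We then use a degenerate form of the same instance for fractional clusterings.

\subsection{Two Cliques and a Hub}
\begin{proof}[Proof of Theorem~\ref{thm:two-lower}]
Take a rational $\sigma$ with $0<\sigma<1/(\lambda+1)$, and let $\tau=1-\sigma$, so that $\lambda\sigma<\tau$. The template has only the four distinguished blocks, and the density between $Z$ and $Z'$ is $\sigma$. Let $h_0=\tau$, and let $\eta>0$ be small.

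In the clustering $\{Z\cup Z'\cup\{z\},\,X\cup H\}$, the hub has cost $\tau b$ and all nominal costs are at most $\tau$. Hence $\opt^1\le(\tau+o(1))b$. In the clustering $\{Z,\,Z',\,X\cup H,\,\{z\}\}$, all nominal costs are at most $\sigma$. By Lemma~\ref{lem:tame}, it therefore suffices to consider a tame clustering $\calA$.

Let $S=A(z)$, $s=\mu(S\cap Z)$ and $s'=\mu(S\cap Z')$. By symmetry we may assume $s\ge s'$. Every $v\in S\cap Z'$ has
\[
h(v)\ge(1-s')+\sigma(1-s)+(1-\sigma)s=1+\sigma-2\sigma s+(s-s')\ge1-\sigma=h_0 .
\]
All these vertices are expensive, so $s'\le\eta$. Lemma~\ref{lem:hub} gives $\cost_\calA(z)\ge(1+\tau-2\eta)b$, and thus
\[
\frac{\cost^1_\calA}{\opt^1}\ge1+\frac{1-2\eta}{\tau}-o(1).
\]
As $\sigma\to1/(\lambda+1)$ and $\eta\to0$, the quantity $1+(1-2\eta)/\tau$ tends to $2+1/\lambda$. Finally, every clustering, tame or not, has a vertex of cost $\Omega(b)$. So $\opt^1\to\infty$.
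\end{proof}

\subsection{Fractional Clusterings}
A fractional clustering is a pseudometric $x$ on $V$ with values in $[0,1]$. A $+$edge $uv$ costs $x_{uv}$ and a $-$edge costs $1-x_{uv}$. This defines $\cost_x$ and $\cost^k_x$.

\begin{prop}\label{prop:fractional}
For every $\alpha<2$ there is an instance in which no fractional clustering $x$ has both $\cost^1_x\le\alpha\cdot\opt^1$ and $\cost^n_x\le\alpha\cdot\opt^n$.
\end{prop}
\begin{proof}
Let $Z,Z',X,H$ have $b$ vertices each. The graph consists of the three cliques $Z$, $Z'$ and $X\cup H$, and a hub $z$ adjacent to $Z\cup Z'\cup X$. The two clusterings in the previous proof give $\opt^1\le b$ and $\opt^n\le6b$. If $\cost^n_x\le2\opt^n$, then the costs of all edges add up to at most $6b$. By the triangle inequality,
\[
x_{zu}+x_{zv}\ge1-(1-x_{uv})\quad(u\in Z,\ v\in Z'),\qquad
x_{zu}+(1-x_{zv})\ge1-x_{uv}\quad(u\in X,\ v\in H).
\]
Adding these $2b^2$ inequalities yields $b\cdot\cost_x(z)\ge2b^2-6b$. So $\cost^1_x\ge(2-6/b)\opt^1$.
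\end{proof}

\section{A $2.43$ Lower Bound for Three Norms}\label{sec:three}
This section proves Theorem~\ref{thm:three}. The construction uses the constants
\[
\sigma=0.602,\quad \rho=0.583,\quad \omega=0.985,\quad \tau=2-\sigma=1.398,\quad h_0=1.463,\quad \eta=10^{-4}.
\]
They satisfy $\rho\omega=0.574255$ and $(2-\rho)\omega=1.395745$, as well as
\begin{equation}\label{eq:numbers}
2.43\,\sigma<h_0,\qquad 2.43\,\tau<3.3972,\qquad 2.43\,\rho\omega<1.3956 .
\end{equation}

\subsection{Construction}
Let $m\ge18$ be a large constant. Besides $X$ and $H$, the template has blocks $L_i$ and $R_i$ for $i\in[m]$, with indices taken modulo $m$.
\begin{itemize}
\item The blocks $L_i$ and $R_i$ both have weight $w_i$, where $w_1=w_m=1$ and all other $w_i$ equal $\omega$. The density between them is $1$. We call $Q_i=L_i\cup R_i$ the $i$-th \emph{clique}.
\item \emph{Link $i$} joins $R_i$ to $L_{i+1}$ with density $\pi_i$. Here $\pi_i=\sigma$ for $i\in\{m-1,m,1\}$, and $\pi_i=\rho$ for $2\le i\le m-2$. The two blocks of a link are \emph{partners}.
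\item All other densities between these blocks are $0$. We set $Z=L_1$ and $Z'=R_m$.
\end{itemize}
The template is invariant under the reflection that exchanges $L_i$ with $R_{m+1-i}$ for all $i$.

We compare against two block clusterings, both of which have $X\cup H$ as a cluster. The other clusters of $\calP$ are the cliques and $\{z\}$. In $\calP$, the nominal cost is at most $\sigma$ on the six blocks of links $m-1$, $m$ and $1$, it is $\rho\omega$ on the rest of the ring, and it is $0$ on $X\cup H$.

The other clusters of $\calC$ are the sets $R_i\cup L_{i+1}$, with $z$ added to $R_m\cup L_1$. In $\calC$, the hub has cost $\tau b$ and every nominal cost is at most $\max\{2-\sigma,(2-\rho)\omega\}=\tau$. Therefore
\begin{equation}\label{eq:ringopt}
\opt^1\le(\tau+o(1))b .
\end{equation}

The main lemma says that a tame clustering can serve the hub only by rearranging the whole ring.

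\begin{lemma}\label{lem:ring}
If $\calA$ is tame and $\cost_\calA(z)\le3.3972\,b$, then the vertices of nominal cost at least $1.3956$ have mass at least $0.9(m-3)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Using \eqref{eq:numbers}, choose first an integer $p_2$ and then $m\ge18$ such that
\[
4^{-1/p_2}\cdot1.3956>2.43\rho\omega,\qquad
6\sigma^{p_2}\le m(\rho\omega)^{p_2},\qquad
2.43\,(\rho\omega+12\sigma/m)<1.3956 .
\]
Let $k_1$ and $p_1$ be given by Lemma~\ref{lem:tame} with $\lambda=2.43$. Let $b$ be a large multiple of $1000$, and set $k_2=mb/2$.

Suppose that $\calA$ is a $2.43$-approximation for $\ell_\infty$, and also for top-$k_1$ or for $\ell_{p_1}$. Then $\calA$ is tame, and $\cost_\calA(z)\le3.3972\,b$ by \eqref{eq:numbers} and \eqref{eq:ringopt}. Since $0.9(m-3)\ge3m/4$, Lemmas~\ref{lem:ring} and~\ref{lem:realize} give
\[
\cost^{k_2}_\calA\ge(1.3956-o(1))k_2b,\qquad
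\|\cost_\calA\|_{p_2}^{p_2}\ge\big(\tfrac{3m}4\cdot1.3956^{p_2}-o(1)\big)b^{p_2+1}.
\]
The ring has mass at most $2m$, and the six exceptional blocks have mass at most $6$. Hence
\[
\cost^{k_2}_\calP\le(\rho\omega+12\sigma/m+o(1))k_2b,\qquad
\|\cost_\calP\|_{p_2}^{p_2}\le\big(3m(\rho\omega)^{p_2}+o(1)\big)b^{p_2+1}.
\]
So $\calA$ is a $2.43$-approximation neither for top-$k_2$ nor for $\ell_{p_2}$. Lemmas~\ref{lem:ring} and~\ref{lem:realize} also show that every clustering, tame or not, has a vertex of cost $\Omega(b)$. Thus $\opt^1\to\infty$.
\end{proof}

\subsection{The Structure of Tame Clusterings}
For the rest of the section, fix a tame clustering $\calA$. Consider a vertex $v\in Q_i$ in a cluster $S$. Let $J$ be the partner of the block of $v$, let $w$ be the weight of $J$, and let $\pi$ be the density of the link between them. By definition,
\begin{align}
h(v)&=\mu(Q_i\setminus S)+\pi w-(2\pi-1)\mu(S\cap J)+\mu\big(S\setminus(Q_i\cup J)\big)\label{eq:h1}\\
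&=2w_i+\pi w+\mu(S)-2\mu(S\cap Q_i)-2\pi\mu(S\cap J).\label{eq:h2}
\end{align}
Since $\pi>1/2$ and $\mu(S\cap J)\le w$, equation \eqref{eq:h1} implies
\begin{equation}\label{eq:h3}
h(v)\ge\mu(Q_i\setminus S)+(1-\pi)w .
\end{equation}

\begin{lemma}\label{lem:partners}
If a cluster $S$ contains cheap vertices $v\in Q_i$ and $v'\in Q_j$ with $i\ne j$, then the blocks of $v$ and $v'$ are partners.
\end{lemma}
\begin{proof}
Suppose not. Let $J$ and $J'$ be the partners of the blocks of $v$ and $v'$. At most one link joins $Q_i$ and $Q_j$, so we cannot have both $J\subseteq Q_j$ and $J'\subseteq Q_i$. By symmetry, assume that $J'$ is disjoint from $Q_i\cup Q_j$. Then $\mu(S)\ge\mu(S\cap Q_i)+\mu(S\cap Q_j)+\mu(S\cap J')$. In \eqref{eq:h2} we always have $2w_i+\pi w\ge(2+\rho)\omega>2.54$. Adding \eqref{eq:h2} for $v$ and $v'$ gives
\[
h(v)+h(v')\ge5.08+2\mu(S\cap J')-2\sigma\mu(S\cap J')-2\sigma\mu(S\cap J)\ge5.08-2\sigma>2h_0,
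\]
a contradiction.
\end{proof}

We say that a cluster \emph{closes} link $i$ if it contains a cheap vertex of $R_i$ and a cheap vertex of $L_{i+1}$. A link is \emph{closed} if some cluster closes it. The next lemma shows that breaking a clique closes a link.

\begin{lemma}\label{lem:pass}
If a cluster $S$ has $\mu(S\cap Q_i)>0.9$ and misses some cheap vertex $v\in R_i$, then link $i$ is closed.
\end{lemma}
\begin{proof}
Otherwise $A(v)$ contains no cheap vertex of $L_{i+1}$, so $\mu(A(v)\cap L_{i+1})\le\eta$. Also $A(v)$ is disjoint from $S$. By \eqref{eq:h1},
\[
h(v)\ge\mu(S\cap Q_i)+\pi_iw_{i+1}-\eta>0.9+\rho\omega-\eta>1.47>h_0 .
\]
This contradicts that $v$ is cheap.
\end{proof}

\subsection{Propagation Around the Ring}
We first show that the hub starts the process.

\begin{lemma}\label{lem:start}
If $\cost_\calA(z)\le3.3972\,b$, then link $1$ or link $m-1$ is closed.
\end{lemma}
\begin{proof}
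Let $S=A(z)$. By Lemma~\ref{lem:hub},
\begin{equation}\label{eq:gain}
\mu(S\cap L_1)+\mu(S\cap R_m)-\mu(S\cap Y)\ge3.398-\eta-3.3972=7\eta .
\end{equation}
So $S$ contains a cheap vertex of $L_1\cup R_m$. By reflection we may assume that it lies in $L_1$, and we show that link $1$ is closed. Applying \eqref{eq:h3} to this vertex gives $\mu(S\cap Q_1)>2+(1-\sigma)-h_0=0.935$. By Lemma~\ref{lem:pass}, it remains to find a cheap vertex in $R_1\setminus S$.

If $S$ contains a cheap vertex of $R_m$, then it contains no cheap vertex of $R_1$ by Lemma~\ref{lem:partners}, and any cheap vertex of $R_1$ will do. Otherwise $\mu(S\cap R_m)\le\eta$. As $R_1\subseteq Y$, inequality \eqref{eq:gain} then gives $\mu(S\cap R_1)\le1-6\eta$. So $R_1\setminus S$ has mass greater than $\eta$ and contains a cheap vertex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ring}]
By Lemma~\ref{lem:start} and reflection, we may assume that link $1$ is closed. Suppose that a cluster $S$ closes link $i$, where $1\le i\le m-2$. Then $w_{i+1}=\omega$. Since $S$ contains a cheap vertex of $R_i$, Lemma~\ref{lem:partners} shows that it contains no cheap vertex of $R_{i+1}$. Hence $\mu(S\cap R_{i+1})\le\eta$, and \eqref{eq:h3} gives
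\begin{equation}\label{eq:moved}
h(v)\ge2\omega-\mu(S\cap L_{i+1})-\eta+(1-\pi_i)w_i\qquad\text{for all }v\in S\cap L_{i+1}.
\end{equation}
One of these vertices is cheap, and $(1-\pi_i)w_i\ge\min\{1-\sigma,(1-\rho)\omega\}=0.398$. Therefore
\[
\mu(S\cap L_{i+1})>1.97-\eta+0.398-1.463>0.9 .
\]
The block $R_{i+1}$ has a cheap vertex, and $S$ misses it. So link $i+1$ is closed by Lemma~\ref{lem:pass}.

By induction, this argument applies to every $i\le m-2$. For $2\le i\le m-2$ we have $\pi_i=\rho$ and $w_i=\omega$. As $\mu(S\cap L_{i+1})\le\omega$, inequality \eqref{eq:moved} then gives $h(v)\ge(2-\rho)\omega-\eta>1.3956$. Thus each of the $m-3$ blocks $L_3,\dots,L_{m-1}$ contains mass more than $0.9$ of such vertices.
\end{proof}

\section{A Matching Upper Bound for Two Norms}\label{sec:upper}
We now return to arbitrary instances. The goal of this section is the following lemma.

\begin{lemma}\label{lem:merge}
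Fix $\lambda\ge1+\sqrt2$. Given an instance and two clusterings $\calP$ and $\calC$, we can compute in polynomial time a clustering $\calA$ such that
\begin{enumerate}[label=(\alph*)]
\item $\cost^1_\calA\le\lceil(2+1/\lambda)\cost^1_\calC\rceil$;
\item $\min\{\cost^k_\calA,\cost^k_\calC\}\le\lambda\cdot\cost^k_\calP$ for every $k\in[n]$;
\item $\cost^k_\calA\le(2\lambda+1)\cost^k_\calP$ for every $k\in[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two-upper}]
Let $\calP$ be optimal for the top-$k$ norm, and let $\calC$ be optimal for the $\ell_\infty$-norm. By (a) and (b), one of $\calA$ and $\calC$ satisfies both inequalities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:all}]
Take $\calP$ from Theorem~\ref{thm:CLY}, and let $\calC$ be optimal for the $\ell_\infty$-norm. Define $\lambda$ by $63.3(2\lambda+1)=\alpha$. For $\alpha\ge370$ we have $\lambda>1+\sqrt2$ and $1/\lambda=126.6/(\alpha-63.3)\le153/\alpha$. The first claim follows from (a), (c) and Theorem~\ref{thm:CLY}. The second is Theorem~\ref{thm:two-lower} with $\lambda=\alpha$.
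\end{proof}

\subsection{Algorithm}
If $\cost^1_\calC=0$, we output $\calC$. Otherwise, define
\[
D=\big\lceil(1+1/\lambda)\cost^1_\calC\big\rceil,\qquad
\theta=\frac D{\lambda+1},\qquad T=\lambda\theta,\qquad \Lambda=T+D=(2\lambda+1)\theta .
\]
Then $D=T+\theta$ is an integer, and $\cost^1_\calC\le T<\cost^1_\calC+1$. Write $y_v=\cost_\calP(v)$. For $K\in\calC$, let
\[
D_K=\min\Big\{|K|,\ \min_{S\in\calP}|K\Delta S|\Big\},\qquad \delta_K=D_K-D .
\]
By the triangle inequality for symmetric differences,
\begin{equation}\label{eq:heavy}
y_v\ge|K\Delta P(v)|-|K\Delta N(v)|\ge D_K-T=\theta+\delta_K\qquad\text{for all }v\in K.
\end{equation}
We call $K$ \emph{near} if $\delta_K\le0$, \emph{intermediate} if $0<\delta_K<\theta$, and \emph{far} if $\delta_K\ge\theta$.

Each $K\in\calC$ gets an \emph{anchor} $S_K$. If $K$ is not far and $D_K<|K|$, the anchor is a cluster $S\in\calP$ with $|K\Delta S|=D_K$. Otherwise it is a new, initially empty cluster. In the first case, more than half of $S$ lies in $K$, because $|K\Delta S|<|K|$. So different clusters of $\calC$ have different anchors. An anchor keeps its name when its contents change. To \emph{move} a vertex $v$ is to transfer it from its current cluster to $S_{C(v)}$.

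\begin{algorithm}[ht]
\caption{Merging two clusterings.\protect\\
\textbf{Input}: Graph $G$, clusterings $\calP$ and $\calC$, parameter $\lambda$.\quad\textbf{Output}: Clustering $\calA$.}\label{alg:merge}
\begin{algorithmic}[1]
\State $\calA\gets\calP$; choose the anchors
\For{every far $K$} mark all vertices of $K$ \EndFor
\For{every intermediate $K$} mark $\delta_K$ vertices of $K\Delta S_K$, taking those of $K\setminus S_K$ first \EndFor
\State move every marked vertex \Comment{Phase 1}
\While{some vertex $v$ has $\cost_\calA(v)>\Lambda$} move $v$ \Comment{Phase 2}
\EndWhile
\State \Return the nonempty clusters of $\calA$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:merge}, the clusters $K$ choose their marks separately, so a vertex may be marked twice. No marked vertex lies in its own anchor initially.

\begin{claim}\label{claim:anchors}
After Phase 1 we have $|K\Delta S_K|\le D$ for all $K\in\calC$, and $S_K=K$ for all far $K$. After the $j$-th move of a vertex of $K$ in Phase 2, we have $|K\Delta S_K|\le D-j$. No vertex moves twice, and the output satisfies part (a) of Lemma~\ref{lem:merge}.
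\end{claim}
\begin{proof}
When a vertex $v$ enters its own anchor, $|C(v)\Delta S_{C(v)}|$ drops by one. If the cluster that $v$ leaves is the anchor of some $K$, then $v\notin K$, so $|K\Delta S_K|$ drops by one as well. No other anchor changes. Unless $K$ is far, $|K\Delta S_K|$ starts at $D+\delta_K$. This proves the statement about Phase 1.

From then on, a vertex $v\in K\cap S_K$ has cost at most $|N(v)\Delta K|+|K\Delta S_K|\le\Lambda$. So Phase 2 moves only vertices that are outside their own anchors. This gives the bound $D-j$ and shows that no vertex moves twice. At the end, every cost is an integer not exceeding $T+D$. It is therefore at most $\cost^1_\calC+D=\lceil(2+1/\lambda)\cost^1_\calC\rceil$.
\end{proof}

The remaining two subsections prove the following bound.

\begin{lemma}\label{lem:excess}
For every $t\in[0,\theta]$, the output satisfies
$\sum_{v}(\cost_\calA(v)-\lambda t)_+\le\lambda\sum_v(y_v-t)_+$.
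\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Part (a) and the running time follow from Claim~\ref{claim:anchors}. Fix $k$, and let $t$ be the $k$-th largest entry of $y$. If $t\le\theta$, then \eqref{eq:topk} and Lemma~\ref{lem:excess} give
\[
\cost^k_\calA\le k\lambda t+\lambda\sum_v(y_v-t)_+=\lambda\cdot\cost^k_\calP .
\]
If $t>\theta$, then $\cost^k_\calP>k\theta$, while $\cost^k_\calC\le k\lambda\theta$ and $\cost^k_\calA\le k(2\lambda+1)\theta$. In both cases (b) and (c) hold.
\end{proof}

\subsection{The Potential Function}
\paragraph{Notations}
Fix $t\in[0,\theta]$, and let $\gamma=1-t/\Lambda\in(0,1]$. We use the assumption on $\lambda$ mainly in the form $\lambda^2\ge2\lambda+1$.

At any time after Phase 1, let $M$ be the set of vertices that have moved. A disagreement of the current clustering is \emph{shared} if it is also a disagreement of $\calC$, and \emph{private} otherwise. Every vertex has at most $T$ shared disagreements. For $v\in M$, let $e_v$ be its number of private disagreements. For $v\notin M$, let $r_v$ be its number of disagreements with vertices of $M$. We use three observations.
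\begin{enumerate}[label=(\roman*)]
\item The current clustering agrees with $\calC$ on pairs inside $M$, since anchors are distinct.
\item It agrees with $\calP$ on pairs outside $M$. So the current cost of $v\notin M$ is at most $y_v+r_v$.
\item If $v\in M\cap K$, then each private disagreement at $v$ has its other end in $K\Delta S_K$. So $e_v\le|K\Delta S_K|$.
\end{enumerate}
Our potential is
\[
\Psi=\sum_{v\in M}(T+e_v-\lambda t)+\gamma\sum_{v\notin M}r_v .
\]

\begin{lemma}\label{lem:phase1}
At the end of Phase 1,
\[
\Psi\le\sum_{K\text{ far}}|K|(2T-\lambda t)+\sum_{K\text{ intermediate}}\delta_K\big(2\Lambda-(\lambda+1)t\big).
\]
\end{lemma}
\begin{proof}
Counting disagreements at their ends in $M$ gives $\sum_{v\notin M}r_v\le\sum_{v\in M}(T+e_v)$. Hence $\Psi\le\sum_{v\in M}\big((1+\gamma)(T+e_v)-\lambda t\big)$. A vertex of a far cluster has $e_v=0$, so its term is at most $2T-\lambda t$. Any other $v\in M$ was marked by an intermediate cluster and has $e_v\le D$. Its term is at most $(1+\gamma)\Lambda-\lambda t=2\Lambda-(\lambda+1)t$. This bound is nonnegative, so counting a vertex twice does no harm.
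\end{proof}

The next lemma controls the cascade. Its bound depends on the original cost of the moving vertex, and not on the disagreements that earlier moves have added to it.

\begin{lemma}\label{lem:phase2}
If $v$ is the $j$-th vertex of $C(v)$ to move in Phase 2, then its move increases $\Psi$ by at most $(1+\gamma)(y_v-j)-2t$.
\end{lemma}
\begin{proof}
Let $M$ and $r=r_v$ refer to the time just before the move, and suppose that $s$ of these $r$ disagreements are shared. By (ii) we have $y_v+r>\Lambda$. Let $e$ be the value of $e_v$ after the move. By (iii) and Claim~\ref{claim:anchors}, $e\le D-j$. The potential changes in three ways.
\begin{itemize}
\item The term of $v$ changes from $\gamma r$ to $T+e-\lambda t$.
\item By (i), no private disagreement remains between $v$ and $M$. The terms of $M$ thus decrease by $r-s$ in total.
\item By (i), the $s$ shared disagreements between $v$ and $M$ persist. So $v$ now has at most $T+e-s$ disagreements with unmoved vertices, whose terms increase by at most $\gamma(T+e-s)$ in total.
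\end{itemize}
The total increase is at most
\[
(1+\gamma)(T+e-r)+(1-\gamma)s-\lambda t .
\]
Here $T+e-r\le\Lambda-j-r<y_v-j$. Moreover,
\[
(1-\gamma)s\le\frac{tT}{\Lambda}=\frac{\lambda t}{2\lambda+1}\le(\lambda-2)t,
\]
where the last step follows from $\lambda^2\ge2\lambda+1$.
\end{proof}

\begin{lemma}\label{lem:final}
When the algorithm stops,
$\sum_v(\cost_\calA(v)-\lambda t)_+\le\Psi+\sum_{v\notin M}\big(\gamma y_v-(\lambda-1)t\big)_+$.
\end{lemma}
\begin{proof}
For $v\in M$ we have $\cost_\calA(v)\le T+e_v$ and $T\ge\lambda t$, so $(\cost_\calA(v)-\lambda t)_+\le T+e_v-\lambda t$. For $v\notin M$ the cost is at most $y_v+r_v$, and also at most $\Lambda$. Hence it is at most $\gamma(y_v+r_v)+(1-\gamma)\Lambda=\gamma(y_v+r_v)+t$. This gives $(\cost_\calA(v)-\lambda t)_+\le\gamma r_v+(\gamma y_v-(\lambda-1)t)_+$.
\end{proof}

\subsection{Wrapping up: Proof of Lemma~\ref{lem:excess}}
We distribute the three bounds over the clusters of $\calC$. For a far cluster, let $\charge(K)=|K|(2T-\lambda t)$. For any other $K$, let $U$ be the set of its vertices that never move, and let $v_1,\dots,v_J$ be those that move in Phase 2, in order. Define
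\[
\charge(K)=(\delta_K)_+\big(2\Lambda-(\lambda+1)t\big)+\sum_{v\in U}\big(\gamma y_v-(\lambda-1)t\big)_+
+\sum_{j=1}^J\big((1+\gamma)(y_{v_j}-j)-2t\big).
\]
By Lemmas~\ref{lem:phase1}, \ref{lem:phase2} and~\ref{lem:final}, it suffices to prove for every $K\in\calC$ that
\begin{equation}\label{eq:perK}
\charge(K)\le\lambda\sum_{v\in K}(y_v-t)_+ .
\end{equation}

If $K$ is far, then $\lambda(y_v-t)\ge2T-\lambda t$ for all $v\in K$ by \eqref{eq:heavy}, and \eqref{eq:perK} follows. If $K$ is near, then the first term of the charge vanishes and each vertex contributes at most $2(y_v-t)_+$. So \eqref{eq:perK} holds again.

Now let $K$ be intermediate. Write $\delta=\delta_K$, $q=\theta+\delta$ and $\xi=\delta/\theta\in(0,1)$. We have $|K|\ge D_K=D+\delta$, and $y_v\ge q>t$ for all $v\in K$ by \eqref{eq:heavy}. As a function of a single $y_v\ge q$, the left side of \eqref{eq:perK} has slope at most $2$, and the right side has slope $\lambda>2$. We may therefore replace every $y_v$ by $q$. It remains to show that
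\begin{equation}\label{eq:mid}
\delta\big(2\Lambda-(\lambda+1)t\big)+|U|\big(\gamma q-(\lambda-1)t\big)_+ +\sum_{j=1}^J\big((1+\gamma)(q-j)-2t\big)\ \le\ \lambda|K|(q-t).
\end{equation}
The algorithm does not depend on $t$, and $\gamma$ is affine in $t$. So the left side of \eqref{eq:mid} is convex in $t$, while the right side is affine. It is enough to check the two endpoints.

\paragraph{The case $t=0$.}
Here $\gamma=1$. Since $\sum_{j=1}^J(q-2j)\le J(q-J)\le q^2/4$, the left side of \eqref{eq:mid} is at most $2\Lambda\delta+(|U|+J)q+q^2/4$, and the last term can be dropped when $J=0$.

If $J\ge1$, then $v_1$ was initially in $K\setminus S_K$ and was not marked. By the marking rule, all $\delta$ vertices marked by $K$ then lie in $K$, so $|U|+J\le|K|-\delta$. Also $q^2/4-\delta q=(\theta+\delta)(\theta-3\delta)/4\le\theta^2/4$. For every $J$, the left side is thus at most $2\Lambda\delta+|K|q+\theta^2/4$.

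It therefore suffices that $(\lambda-1)(D+\delta)q-2\Lambda\delta\ge\theta^2/4$. After division by $\theta^2$, this reads
\[
(\lambda-1)(\lambda+1+\xi)(1+\xi)-(4\lambda+2)\xi\ge\tfrac14 .
\]
The derivative of the left side with respect to $\lambda$ is $(2\lambda+\xi)(1+\xi)-4\xi$, which is positive for $\lambda\ge2$. At $\lambda=2.4$ the left side equals $1.4\xi^2-5.44\xi+4.76$, which is at least $0.72$ on $[0,1]$.

\paragraph{The case $t=\theta$.}
Here $\gamma=2\lambda/(2\lambda+1)$, and the right side of \eqref{eq:mid} is $\lambda|K|\delta$. We bound the three terms on the left in turn. The first is
\[
(3\lambda+1)\theta\delta\le\lambda(\lambda+1)\theta\delta=\lambda D\delta,
\]
again because $\lambda^2\ge2\lambda+1$.

For the second term, note that $\gamma(1+\xi)-\xi^2/4$ is increasing in $\xi$ on $[0,1]$. Hence
\[
\gamma(1+\xi)-\frac{\xi^2}4\le\frac74-\frac2{2\lambda+1}\le\lambda-1 .
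\]
The last inequality holds because $\lambda+2/(2\lambda+1)$ is increasing for $\lambda\ge1$ and equals $7-3\sqrt2>11/4$ at $\lambda=1+\sqrt2$. It follows that $(\gamma q-(\lambda-1)\theta)_+\le\theta\xi^2/4=\delta^2/(4\theta)$. So the second term is at most $|K|\delta^2/(4\theta)$.

In the third term, the $j$-th summand is at most $2(\delta-j)_+$, so the sum is at most $\delta^2$.

Finally, $\lambda\delta-\delta^2/(4\theta)>0$ and $D+\delta\le(\lambda+2)\theta$. Therefore
\[
|K|\Big(\lambda\delta-\frac{\delta^2}{4\theta}\Big)\ge(D+\delta)\Big(\lambda\delta-\frac{\delta^2}{4\theta}\Big)
\ge\lambda D\delta+\lambda\delta^2-\frac{\lambda+2}4\delta^2\ge\lambda D\delta+\delta^2 .
\]
This is \eqref{eq:mid} for $t=\theta$, and the proof of Lemma~\ref{lem:excess} is complete. \qed

\appendix
\section{Proof of Lemma~\ref{lem:realize}}\label{app:realize}
\begin{proof}
Adding the hub changes every other cost by at most $1$, so we ignore it. Make each pair $uv$ of distinct vertices a $+$edge independently with probability $\pi_{uv}$. Let $B$ be the symmetric matrix with zero diagonal and off-diagonal entries $B_{uv}=\mathbf 1[uv\in E]-\pi_{uv}$. It has $O(b)$ rows.

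By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have
\begin{equation}\label{eq:degrees}
|(B\mathbf 1_J)_v|\le b^{2/3}\qquad\text{for every vertex $v$ and every block $J$.}
\end{equation}
A closed walk of length four contributes to $\mathbb E\operatorname{tr}B^4$ only if it uses each of its edges at least twice, and then it visits at most three vertices. So $\mathbb E\operatorname{tr}B^4=O(b^3)$. By Markov's inequality, the operator norm satisfies $\|B\|=O(b^{3/4})$ with probability at least $1/2$. Fix a graph with both properties.

For any clustering $\calA$ and any vertex $v$,
\[
\cost_\calA(v)-b\,h(v)=(B\mathbf 1)_v-2(B\mathbf 1_{A(v)})_v .
\]
By \eqref{eq:degrees}, the first term is always $O(b^{2/3})$, and so is the second in a block clustering. This proves the first part. In an arbitrary clustering,
\[
\sum_v(B\mathbf 1_{A(v)})_v^2\le\sum_{S\in\calA}\|B\mathbf 1_S\|_2^2\le\|B\|^2\sum_{S\in\calA}|S|=O(b^{5/2}).
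\]
Hence only $O(b^{5/6})$ vertices have $|(B\mathbf 1_{A(v)})_v|>b^{5/6}$. This proves the second part.
\end{proof}

\end{document}
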